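# Optimal time and storage of local expansions for univariate kernel density derivative estimation

Claude

*Autonomous unpublished manuscript*

Many fast algorithms for the $r^{th}$ derivative of a Gaussian kernel density estimate add each source into $a$ coefficients and read $b$ coefficients at each target. The $\epsilon$-exact algorithm of Raykar and Duraiswami has this form. For $r\ge1$ it takes on the order of $r^2L^{3/2}/\log L$ operations per point, where $L=\log(\sqrt{r!}/\epsilon)$. We find the optimal costs over all such expansions on the line that are *local*, meaning that each coefficient serves an interval of sources and an interval of targets. Up to constants, costs $a\le b$ are attainable exactly when $a\log(2b/a)\gtrsim L$, so the optimal total cost is $\Theta(L)$. For $r=O(a)$ and $L/a$ large, the least number of stored coefficients per bandwidth is of order $\sqrt a\,e^{L/a}/\min(a,L/a)$. A new spline expansion attains this, and it beats every expansion over disjoint clusters by a factor of order $\min(a,L/a)$. For sum-of-squares expansions of the functionals used in bandwidth selection, the cost $\Theta(L)$ is optimal without assuming locality. For arbitrary sparse factorizations on fine grids, with $r\le\sqrt L$, we prove the weaker lower bound $\Omega(\sqrt L/\log L)$ per point.

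## 1. INTRODUCTION

Plug-in bandwidth selectors spend most of their time evaluating kernel estimates of density derivatives. With $N$ sources and $M$ targets, direct evaluation costs $O(NM)$. Raykar and Duraiswami [2005] lowered this to $O(N+M)$ for any prescribed error $\epsilon$, using Taylor expansions over clusters of sources. The hidden constant and the storage both depend on $\epsilon$ and on the order $r$. We ask how small they can be made by a different choice of expansion, subdivision and cutoff.

Lower bounds on the length of a single expansion do not answer this question. Expansions may overlap, share coefficients and use many length scales at once, and we show that sharing does help.

We give matching upper and lower bounds on time and storage for local expansions. The lower bounds are unconditional and assume no smoothness, boundedness or translation invariance of the expansion functions. For fixed $r$, they show that the truncation number of Raykar and Duraiswami is asymptotically the smallest that a local expansion can have with their storage. On the other hand, their total cost can be lowered by an unbounded factor, and so can their storage at that truncation number.

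In § 2 we define the class of algorithms and review earlier work. The new expansion is built in § 3. Storage is treated in § 4 and time in § 5. Locality is dropped in § 6, for density functionals, and in § 7, for arbitrary factorizations. § 8 concludes, and two lemmas are proved in the appendices.

## 2. KERNEL DENSITY DERIVATIVE ESTIMATION

We measure length in units of the bandwidth. The sum to be evaluated is
$$G(y)=\sum_{i=1}^N q_iH_r(y-x_i)e^{-(y-x_i)^2/2},$$
where $H_r$ is the monic Hermite polynomial. An approximation is *$\epsilon$-exact* if its error is at most $\epsilon\sum_i|q_i|$. Throughout, $0<\epsilon\le1/3$ and
$$k(t)=\frac{H_r(t)e^{-t^2/2}}{\sqrt{r!}},\qquad L=\log\frac{\sqrt{r!}}{\epsilon}\ge1 .$$
The letters $c$ and $C$ denote positive constants, absolute unless we say otherwise. We write $\hat f(\xi)=\int f(x)e^{-\mathrm i\xi x}dx$.

Cramér's inequality [Indritz 1961] and the Fourier transform of the Gaussian give
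$$|k(t)|\le e^{-t^2/4},\qquad k(t)=(-\mathrm i)^r\!\int e^{\mathrm i\omega t}w(\omega)\,d\omega,\qquad w(\omega)=\frac{\omega^re^{-\omega^2/2}}{\sqrt{2\pi r!}}. \tag{1}$$
Since $z^r/r!\le e^z$ for $z\ge0$, and $E|Z|^n\le\sqrt{n!}$ for a standard normal $Z$,
$$\frac{|\omega|^r}{\sqrt{r!}}\le2^{r/2}e^{|\omega|^2/4},\qquad |k^{(n)}(t)|\le\int|\omega|^n|w|\le2^{(n+r)/2}\sqrt{n!}. \tag{2}$$
Also $L\ge\frac12\log r!$. Hence $2^{r/2}\le2e^L$, and $Ar\le L/2+C(A)$ for every constant $A$. Consequently
$$L\le A(X+r)\ \text{ and }\ X\ge\tfrac12\quad\Longrightarrow\quad L\le C(A)X. \tag{3}$$

### 2.1 Expansion schemes

A *scheme* is a countable family of functions $u_j,v_j:\mathbf R\to\mathbf C$. Here $u_j$ vanishes outside a *source set* $I_j$, and $v_j$ vanishes outside a *target set* $J_j$. The scheme forms the coefficients $B_j=\sum_iq_iu_j(x_i)$ and returns $\sqrt{r!}\sum_jB_jv_j(y)$. It is $\epsilon$-exact on all inputs if and only if
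$$\Big|k(y-x)-\sum_ju_j(x)v_j(y)\Big|\le e^{-L}\qquad\text{for all }x,y\in\mathbf R. \tag{4}$$

We use three costs.

- The *source cost* is at most the integer $a\ge1$ if every point lies in at most $a$ source sets.
- The *target cost* is at most the integer $b\ge1$ if every point lies in at most $b$ target sets.
- The *storage* is $\rho=\liminf_{D\to\infty}D^{-1}\#\{j:I_j\cap[0,D]\ne\emptyset\}$.

A scheme thus uses at most $aN+bM$ multiply-adds. Evaluating $u_j$ and $v_j$ is not charged, except in § 5.3.

A scheme is *local* if all $I_j$ and $J_j$ are intervals. It is a *cluster scheme* if, in addition, any two source intervals are equal or disjoint.

### 2.2 Brief review of different methods

The algorithm of Raykar and Duraiswami [2005] builds on the fast Gauss transform [Greengard and Strain 1991] and its improved version [Yang et al. 2003]. It is a cluster scheme with clusters of length one. Its parameter rules give a truncation number $p\sim2L/\log L$, and each target reads $n\asymp\sqrt L$ clusters. The stated cost per point is $pr+npr^2$. After merging proportional coefficients, it has $a=\rho=p+r$ and $b=n(p+r)$.

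Binning followed by direct summation [Hall and Wand 1996] is also a local scheme. For $r=0$, cost $O(L)$ is known through plane waves [Greengard and Sun 1998], gridding [Dutt and Rokhlin 1993; Beylkin 1995] and sums of exponentials [Jiang and Greengard 2022]. The last method uses a recurrence along the sorted points and lies outside our class.

Blu et al. [2001] showed that adding derivatives to a B-spline improves its asymptotic error constant, for fixed order and vanishing grid spacing. Our source functions come from their family. We choose the derivatives differently, to obtain a bound that stays optimal when the order grows with the accuracy.

The closest lower bounds we know concern one global expansion. They include $n$-widths [Pinkus 1985] and the optimal degree of polynomial approximations to the exponential [Aggarwal and Alman 2022]. We know of no earlier matching bounds for the costs of § 2.1 that are uniform in the order of the expansion.

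## 3. A SLIDING EXPANSION

With a B-spline of order $a$, the error from the $l^{th}$ aliased frequency band is proportional to $l^{-a}$. The first few bands therefore dominate. We put extra zeros in these bands until each is as small as band number $K$. This does not enlarge the support.

### 3.1 Factorization of the kernel

Fix integers $a\ge2$ and $1\le K\le\max(1,a/8)$, a cutoff $\Omega\ge1$, and a spacing $\tau>0$ with $\tau\Omega\le e^{-8K}$. Put
$$\Lambda(\xi)=\prod_{q=1}^{K-1}\Big(1-\frac{\xi^2}{4\pi^2q^2}\Big)^{n_q},\qquad n_q=\Big\lceil\frac a{8K}\log\frac Kq\Big\rceil .$$
Comparison with integrals gives $\sum_q\log(K/q)\le K$ and $\sum_q\log^2(K/q)\le2K$. Therefore
$$\deg\Lambda\le a-2,\qquad 2\sum_qn_q\log(K/q)\le a. \tag{5}$$
Indeed, $\Lambda=1$ if $K=1$. Otherwise $a\ge16$, and the two quantities are at most $a/2$ and $3a/4$.

Define $u$ and $v$ by
$$\hat u(\xi)=\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^a\Lambda(\xi),\qquad v(y)=(-\mathrm i)^r\int_{-\Omega}^{\Omega}e^{\mathrm i\omega y}\frac{w(\omega)}{\hat u(\tau\omega)}\,d\omega .$$
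The function $u$ is a combination of derivatives, of order at most $a-2$, of the centered B-spline of order $a$. It is therefore continuous and vanishes outside $(-a/2,a/2)$.

For real $\xi$ we have $|\hat u(\xi)|\le3^a(1+|\xi|)^{-2}$, so $|u|\le3^a$. On the complex disc $|\xi|\le1$ every factor of $\hat u$ has modulus at least $1/2$, so $|1/\hat u|\le4^a$ there.

The scheme is
$$u_j(x)=u(x/\tau-j),\qquad v_j(y)=v(y-j\tau)\,\mathbf 1\{|y-j\tau|\le\Omega\},\qquad j\in\mathbf Z .$$
Before the cutoff is applied, Poisson summation gives
$$\sum_ju_j(x)v(y-j\tau)=(-\mathrm i)^r\sum_{l\in\mathbf Z}e^{2\pi\mathrm ilx/\tau}\int_{-\Omega}^{\Omega}e^{\mathrm i\omega(y-x)}\frac{\hat u(2\pi l-\tau\omega)}{\hat u(\tau\omega)}w(\omega)\,d\omega. \tag{6}$$
As $\hat u$ is even, the term $l=0$ differs from $k(y-x)$ by at most $\int_{|\omega|>\Omega}|w|\le C2^{r/2}e^{-\Omega^2/8}$.

### 3.2 The aliased terms

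Let $l\ge1$, $|\xi|\le e^{-8K}$ and $z=2\pi l+\xi$. Then $|\sin(z/2)/(z/2)|\le|\xi|/l$.

Each factor $|1-z^2/(4\pi^2q^2)|$ is at most $(2\max(l,K)/q)^2$. The factor with $q=l$, if present, is at most $|\xi|$. Setting $n_l=0$ for $l\ge K$, we obtain from Eq. 5
$$|\Lambda(z)|\le(2e)^a\,|\xi|^{n_l}\max(1,l/K)^{a-2}.$$
For $l<K$ the choice of $n_l$ gives $|\xi|^{n_l}\le(l/K)^a$. Thus, for every $l\ge1$,
$$|\hat u(2\pi l+\xi)|\le(2e|\xi|/K)^a\min(1,K^2/l^2).$$
Negative $l$ are symmetric, and $\sum_{l\ne0}\min(1,K^2/l^2)\le4K\le4a$. By Eq. 2 with $n=a$, the terms $l\neq0$ of Eq. 6 total at most $C^a2^{r/2}(\tau\sqrt a/K)^a$.

### 3.3 Decay of the target function

For $y\ge\Omega$, move the contour defining $v$ to the semicircle $\omega=\Omega e^{\mathrm i\alpha}$, $0\le\alpha\le\pi$. On it,
$$\operatorname{Re}(\mathrm i\omega y-\omega^2/2)=-\Omega^2/2-\Omega\sin\alpha\,(y-\Omega\sin\alpha)\le-\Omega^2/2 .$$
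Eq. 2 then gives $|v(y)|\le\pi\Omega\,4^a2^{r/2}e^{-\Omega^2/4}$. The lower semicircle gives the same bound for $y\le-\Omega$. The cutoff removes at most $a$ nonzero terms from the left side of Eq. 6, so it adds an error of at most $C^a2^{r/2}e^{-\Omega^2/8}$.

### 3.4 Error bound

PROPOSITION 3.1. *Let $a\ge1$ and $1\le K\le\max(1,a/8)$ be integers, and let $\Omega\ge1$ and $0<\tau\Omega\le e^{-8K}$. There is a local scheme with source cost at most $a$, storage $1/\tau$ and target cost at most $2\Omega/\tau+1$, for which the left side of Eq. 4 is at most*
$$C^a2^{r/2}\Big[(\tau\sqrt a/K)^a+e^{-\Omega^2/8}\Big]. \tag{7}$$

PROOF. For $a\ge2$, add the three errors above. For $a=1$, take $u=\mathbf 1_{[0,1)}$ and $v=k$, and use Eqs. 1 and 2. □

## 4. SPACE COMPLEXITY

THEOREM 4.1. *For every $\gamma\ge0$ there is $C=C(\gamma)$ with the following property. Let $r\le\gamma a$ and $L\ge Ca$, and put*
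$$S=\frac{\sqrt a\;e^{L/a}}{\min(a,L/a)} .$$
*Among $\epsilon$-exact schemes with source cost at most $a$:*

(1) *some local scheme has $\rho\le CS$;*

(2) *every local scheme has $\rho\ge S/C$;*

(3) *every cluster scheme has $\rho\ge\sqrt a\,e^{L/a}/C$.*

Parts (2) and (3) allow $J_j=\mathbf R$. They therefore hold whatever fixed linear processing, such as an FFT or a sequence of translations, is applied to the coefficients.

In the proof, $\lambda=L/a$ is large and constants may depend on $\gamma$.

### 4.1 Choosing the parameters

PROOF OF (1). Take
$$K=\max\big(1,\lfloor\min(a,\lambda)/16\rfloor\big),\qquad\Omega=4\sqrt L,\qquad\tau=cKe^{-\lambda}/\sqrt a .$$
For small $c$, the first term of Eq. 7 is at most $e^{-L}/2$. For large $\lambda$ so is the second, and $\tau\Omega=4cK\sqrt\lambda\,e^{-\lambda}\le e^{-\lambda/2}\le e^{-8K}$. Since $K\ge\min(a,\lambda)/32$, we have $1/\tau\le CS$. □

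### 4.2 Lower bounds

The next lemma limits the cancellation among nearby translates of $k$. (See § 9 for the proof.)

LEMMA 4.1. *There is an absolute constant $C_0$ with the following property. Let $m\ge2$ and $0<\theta\le1$, let $x_0,\dots,x_{m-1}$ be equally spaced with step $\theta/\sqrt m$, and let $\max_l|c_l|=1$. Then $F(y)=\sum_lc_lk(y-x_l)$ satisfies*
$$\sup_y|F(y)|\ge\theta^{m-1}e^{-C_0(m+r)}.$$

Suppose that an interval of length $\theta\sqrt m$ meets fewer than $m$ source sets. Place the points $x_l$ in it. The system $\sum_lc_lu_j(x_l)=0$ has fewer than $m$ nontrivial equations, so it has a solution with $\max|c_l|=1$. Eq. 4 gives $|F|\le me^{-L}$, and hence
$$L\le(m-1)\log(1/\theta)+(C_0+1)(m+r). \tag{8}$$
Fix $C_1=2+(C_0+1)(3+\gamma)$.

PROOF OF (2). Let $s=\lfloor a/\lambda\rfloor$, $m=a+s+1\le3a$ and $\theta=e^{C_1-\lambda}\le1$. Then $(m-1)\log(1/\theta)\le L+a-C_1a$, so Eq. 8 fails. Thus every interval $[n\ell,(n+1)\ell]$ of length $\ell=\theta\sqrt m$ meets at least $a+s+1$ source intervals.

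At most $a$ of these contain $n\ell$. The others lie strictly to the right of $n\ell$ and contain a point at most $(n+1)\ell$, so they are different for different $n$. Hence $\rho\ge(s+1)/\ell$. Since $s+1\ge a/\min(a,\lambda)$, the claim follows. □

PROOF OF (3). The clusters cover the line. Otherwise Eq. 4 would give $\sup|k|\le e^{-L}$, contrary to Lemma 4.1 with $m=2$, $\theta=1$ and $(c_0,c_1)=(1,0)$.

Consider a cluster with $a'\le a$ coefficients. Eq. 8 fails for $m=a'+1$ and $\log(1/\theta)=(L-C_1a)/a'$, so the cluster has length at most $\theta\sqrt m$. It therefore holds at least $\sqrt{a'/2}\,e^{(L-C_1a)/a'}$ coefficients per unit length. When $L-C_1a\ge a$, this expression decreases in $a'$ on $[1,a]$. Its value at $a'=a$ gives the claim. □

### 4.3 Comparison with the Taylor expansion

Fix $r$ and let $\epsilon\to0$. The scheme of Raykar and Duraiswami has $a=\rho\sim2L/\log L$. By parts (1) and (3), the sliding expansion with the same source cost stores fewer coefficients than any cluster scheme, by a factor of order at least $\log L$. At $a\asymp\sqrt L$ this factor becomes $\sqrt L$.

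Conversely, suppose that a local scheme has $\rho\le L$ and $a\le L/C$. Part (2) gives $e^{L/a}\le CL^{3/2}$, so $a\ge cL/\log L$. A second use gives $e^{L/a}\le CL^2a^{-3/2}\le C\sqrt L\,(\log L)^{3/2}$. Hence $a\ge(2-o(1))L/\log L$, which matches their truncation number including the constant.

## 5. COMPUTATIONAL COMPLEXITY

Since $k(-t)=\pm k(t)$, sources and targets can be exchanged. We may therefore assume $a\le b$.

THEOREM 5.1. *There are absolute constants $c,C$ such that the following hold for all $r\ge0$, $0<\epsilon\le1/3$ and $1\le a\le b$.*

(1) *If $a\log(2b/a)\ge CL$, some $\epsilon$-exact local scheme has costs at most $a$ and $b$.*

(2) *If such a scheme exists, then $a\log(2b/a)\ge cL$.*

*In particular, the least value of $a+b$ over these schemes is $\Theta(\log r!+\log(1/\epsilon))$.*

The last statement follows from the first two, because $a\log(2b/a)\le b$.

### 5.1 Choosing the parameters

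PROOF OF (1). Apply Proposition 3.1 with order $a'=\min(a,\lceil L\rceil)$, $K=1$, $\Omega=C_2\sqrt L$ and $\tau=3\Omega/b$. Recall that $2^{r/2}\le2e^L$. For a large constant $C_2$, the second term of Eq. 7 is at most $e^{-L}/2$.

Suppose that $b\ge C_3Le^{2L/a'}$ for a large constant $C_3$. Then the first term is also at most $e^{-L}/2$. Moreover $\tau\Omega\le e^{-8}$, and the target cost is at most $2b/3+1\le b$.

For large $C$ the hypothesis implies this bound on $b$. If $a\ge L$, use $b\ge CL$. If $a<L$, use $b\ge(a/2)e^{CL/a}$. □

### 5.2 Lower bound

Each coefficient acts on a rectangle $I_j\times J_j$. A product of two intervals may meet very many small rectangles, so the counting of § 4.2 does not apply. We test the scheme on a product of Cantor sets instead. These are thin enough to miss most small rectangles, yet the kernel still has large numerical rank on them.

For $m=2^n\ge2$ let
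$$E=\Big\{\sum_{i=1}^n\sigma_i4^{-i}:\sigma_i\in\{0,1\}\Big\}.$$
For any interval $I$ of length $z$, the Lebesgue measure of $I-E$ satisfies
$$|I-E|\le z+3\sqrt z. \tag{9}$$
This is clear if $z=0$ or $z\ge1$. Otherwise choose $i$ with $4^{-i-1}<z\le4^{-i}$, and cover $E$ by at most $2^i$ intervals of length $4^{-i}/3$.

LEMMA 5.1. *Let $0<\theta\le1$ and $R=\sqrt{m+r}$. Every measurable subset of $[-R,R]$ of measure at least $R/2$ contains a point $t$ for which the matrix $A_t=[k(t+Ry-\theta Rx)]_{y,x\in E}$ satisfies*
$$|\det A_t|\ge(\theta/576)^{m^2/2}\,e^{-4m^2-7mr}.$$

(See § 10 for the proof.)

PROOF OF (2). Let $\theta=a/b$, and let $m$ be the power of two with $104a\le m<208a$. Draw $s$ and $s'$ independently and uniformly from $[0,R]$. Take the sources $s+\theta RE$ and the targets $s'+RE$. They all lie in $[0,2R]$.

Put $\alpha_j=|I_j\cap[0,2R]|/R$ and $\beta_j=|J_j\cap[0,2R]|/R$. The cost bounds give $\sum\alpha_j\le2a$ and $\sum\beta_j\le2b$.

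By Eq. 9, the sources meet $I_j$ with probability at most $\alpha_j+3\sqrt{\theta\alpha_j}$. Independently, the targets meet $J_j$ with probability at most $\min(1,4\sqrt{\beta_j})$. By the Cauchy–Schwarz inequality, the expected number of $j$ for which both events occur is at most
$$\sum_j\alpha_j+12\sum_j\sqrt{\theta\alpha_j\beta_j}\le2a+24\sqrt{\theta ab}=26a .$$
So with probability at least $1/2$ there are at most $52a\le m/2$ such $j$.

The density of $t=s'-s$ is at most $1/R$. Hence, for a set of $t$ of measure at least $R/2$, the matrix $A_t$ is entrywise within $e^{-L}$ of a matrix of rank at most $m/2$. For these $t$, all singular values of $A_t$ are at most $m$, and half of them are at most $me^{-L}$. Thus $|\det A_t|\le m^me^{-Lm/2}$.

Comparison with Lemma 5.1 gives
$$L\le208\,a\,\big(\log(b/a)+16\big)+14r .$$
Eq. 3 completes the proof. □

### 5.3 Counting all arithmetic

The total cost $O(L)$ can be reached even when the evaluation of $u_j$ and $v_j$ is charged. The plane waves of Greengard and Sun [1998] do this for every $r$. With $\Omega=C\sqrt L$ and $\eta=\pi/(2\Omega)$, Poisson summation gives
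$$(-\mathrm i)^r\eta\sum_lw(l\eta)e^{\mathrm il\eta t}=\sum_nk(t+4\Omega n).$$
By Eqs. 1 and 2, the $O(L)$ terms with $|l\eta|\le\Omega$ approximate $k(t)$ within $e^{-L}$ for $|t|\le2\Omega$. Also $|k(t)|\le e^{-L}$ for $|t|\ge\Omega$.

Use clusters of length $\Omega$, and let each target read its own cluster and the two adjacent ones. The numbers $w(l\eta)$ are computed once. At each point, the remaining factors are successive powers of one complex exponential.

## 6. ESTIMATION OF DENSITY FUNCTIONALS

Bandwidth selection needs only the double sums $\sum_{i,i'}k(x_i-x_{i'})$ for even $r$. Call a scheme *symmetric* if $v_j=(-1)^{r/2}\bar u_j$. Such a scheme returns the double sum as $\pm\sum_j|B_j|^2$ after one pass over the data. For these schemes, locality can be dropped with no loss in the bound.

THEOREM 6.1. *For even $r$, the least source cost of an $\epsilon$-exact symmetric scheme, with arbitrary source sets, lies between $cL$ and $CL$.*

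PROOF. Here $w\ge0$ and $\int w\le1$. The scheme approximates $\tilde k(y-x)=\int e^{\mathrm i\omega(y-x)}w(\omega)\,d\omega$ by $\sum_ju_j(x)\bar u_j(y)$.

*Lower bound.* Let $m=2a$, and let $q$ be a multiple of $m$. Consider the grid $Z=\{n\sqrt m/(2q):0\le n<2q\}$. Call $u_j$ *heavy* if it is nonzero at more than $q$ points of $Z$. Fewer than $m$ functions are heavy. We show that all the others are small on $Z$.

Suppose that $u_j$ vanishes at the grid points $z_1<\dots<z_q$, and let $z_0$ be another grid point. Write the error at $z_0$ of polynomial interpolation of a function $f$ at $z_1,\dots,z_q$ as $\sum_{n=0}^qd_nf(z_n)$, with $d_0=1$. The Lagrange formula and its remainder give
$$\sum_n|d_n|\le1+\sum_{n=1}^q\frac{(2q)^{q-1}}{(n-1)!\,(q-n)!}\le11^q,\qquad\Big|\sum_nd_ne^{\mathrm i\omega z_n}\Big|\le\frac{(|\omega|\sqrt m)^q}{q!}.$$
By Eqs. 4 and 2,
$$\begin{aligned}|u_j(z_0)|^2&\le\sum_{j'}\Big|\sum_nd_nu_{j'}(z_n)\Big|^2\le\int\Big|\sum_nd_ne^{\mathrm i\omega z_n}\Big|^2w\,d\omega+121^qe^{-L}\\&\le2^{r/2}(4em/q)^q+121^qe^{-L}=:\delta .\end{aligned}$$

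The points $x_l=l/\sqrt m$, $0\le l<m$, belong to $Z$. Choose $c_l$ with $\max|c_l|=1$ and $\sum_lc_lu_j(x_l)=0$ for every heavy $u_j$. At any pair of grid points, the remaining functions contribute at most $a\delta$. Lemma 4.1 with $\theta=1$, followed by Cauchy–Schwarz, gives
$$e^{-2C_0(m+r)}\le\sup|F|^2\le\int\Big|\sum_lc_le^{-\mathrm i\omega x_l}\Big|^2w\,d\omega\le m^2(a\delta+e^{-L}).$$
Let $q$ be the least multiple of $m$ above $C_4(m+r)$, where $C_4$ is a large constant. The first term of $\delta$ then contributes at most half of the left side. It follows that $L\le C(a+r)$, and Eq. 3 gives $a\ge cL$.

*Upper bound.* We split the Gaussian into two halves, as in Ewald methods [Lindbo and Tornberg 2011]. Let
$$\sigma(\omega)=\frac{\omega^{r/2}e^{-\omega^2/4}}{(2\pi r!)^{1/4}},\qquad g(t)=\frac1{\sqrt{2\pi}}\int e^{\mathrm i\omega t}\sigma(\omega)\,d\omega .$$
Then $\sigma^2=w$, and $g$ is a multiple of $H_{r/2}(\sqrt2\,t)e^{-t^2}$. Cramér's inequality gives $|g(t)|\le2^{r/4}e^{-t^2/2}$.

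The function $z\mapsto\bar g(x-z)g(y-z)$ has integral $\tilde k(y-x)$. Its Fourier transform at $\nu$ has modulus at most $\int|\sigma(\omega)\sigma(\omega+\nu)|\,d\omega\le C2^{r/2}e^{-\nu^2/16}$. Take
$$u_j(x)=\Omega^{-1/2}\,\bar g(x-j/\Omega)\,\mathbf 1\{|x-j/\Omega|\le\Omega\}.$$
Poisson summation and the decay of $g$ bound the error by $C2^{r/2}e^{-\Omega^2/2}$. The source cost is at most $2\Omega^2+1$, and $\Omega=C\sqrt L$ suffices. □

## 7. ARBITRARY FACTORIZATIONS

We now drop both locality and symmetry, and allow the factorization to depend on the points. The counting step is the cell sampling idea from data structure lower bounds [Larsen 2012].

THEOREM 7.1. *Let $L$ be sufficiently large, $r\le\sqrt L$ and $N\ge e^{\sqrt L}$. Suppose that a product $VU$ approximates the matrix $[k((n-n')/N)]_{0\le n,n'<N}$ entrywise within $e^{-L}$. Then $U$ and $V$ together have at least $cN\sqrt L/\log L$ nonzero entries.*

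PROOF. Suppose that they have at most $sN$ nonzero entries, with $s\ge1$ an integer. Put $m=2s+1$. We derive a contradiction from $m\le c_1\sqrt L/\log L$, where $c_1\le1/2$ is a small constant. This assumption gives $m^{2m}\le e^{c_1\sqrt L}$.

The sources contain $\lfloor N/m\rfloor$ disjoint progressions of $m$ points, each with step $\lfloor N/m\rfloor/N\in[1/(2m),1/m]$. One of them writes to at most $2sm\le m^2$ coefficients. At least $N/2$ targets read at most $m-1$ coefficients each. There are at most $m^{2m}$ subsets of that size among the coefficients of the progression. So some set $Y$ of at least $Nm^{-2m}/2$ targets reads the same subset.

Choose weights $c_l$ on the progression, with $\max|c_l|=1$, that make the coefficients in this subset vanish. Then $|F|\le me^{-L}$ on $Y$.

Lemma 4.1, with $\theta\ge1/(2\sqrt m)$, gives a point $y^*$ with $|F(y^*)|\ge e^{-A}$. Here $A=C_5\sqrt L$ for an absolute constant $C_5\ge1$. By Eq. 1, $y^*$ is within $4\sqrt A$ of every point of $[0,1]$.

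Let $q=\lceil32e^2A\rceil$. For large $L$ we have $|Y|\ge q$, so $Y$ contains $q$ points at mutual distances at least $\delta=m^{-2m}/(4q)$. Interpolating $F$ at these points and using Eq. 2 gives
$$e^{-A}\le q\,(4\sqrt A/\delta)^q\,me^{-L}+m\,2^{(q+r)/2}(4\sqrt A)^q/\sqrt{q!}\,.$$
The second term is at most $m2^{r/2}e^{-q/2}\le e^{-A}/2$. The first is at most $\exp\big(c_1q\sqrt L+O(\sqrt L\log L)-L\big)$. For small $c_1$ this is below $e^{-L/2}$, a contradiction for large $L$. □

For fixed $r$ and $\epsilon=1/N$, this gives $\Omega(N\sqrt{\log N}/\log\log N)$ nonzero entries. At that accuracy, no factorization into two matrices has linear size.

## 8. CONCLUSIONS

For local expansions on the line, the constant in the $O(N+M)$ cost of density derivative evaluation can be lowered to $\Theta(\log r!+\log(1/\epsilon))$ and no further. The same order is optimal for sum-of-squares evaluation of density functionals, without locality. In the range of Theorem 4.1 we found the least storage up to a constant factor, and disjoint clusters miss it whenever $\min(a,L/a)$ is large. The constants were not optimized, and we have not tested the sliding expansion numerically.

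The time bounds concern algorithms with one accumulation pass and one evaluation pass. Of our results, only the storage bound covers algorithms with further linear stages. For arbitrary factorizations, a gap remains between our lower bound $\sqrt L/\log L$ and the upper bound $O(L)$.

## 9. APPENDIX 1 : CANCELLATION AMONG TRANSLATES

We prove Lemma 4.1. By translation we may take $x_l=l\theta/\sqrt m$. Put $g(\omega)=\sum_lc_le^{-\mathrm i\omega x_l}$.

The first step follows Turán's power sum method [Montgomery 1994]. The numbers $z_l=e^{-\mathrm il\theta/m}$ satisfy
$$\prod_{l'\ne l}|z_l-z_{l'}|\ge\Big(\frac{2\theta}{\pi m}\Big)^{m-1}l!\,(m-1-l)!\ge\Big(\frac\theta{\pi e}\Big)^{m-1}.$$
Let $\sum_{n<m}p_nz^n$ be the polynomial that equals one at $z_l$ and zero at the other nodes. Then $\sum|p_n|\le(18/\theta)^{m-1}$, and $\sum_np_ng(\nu+n/\sqrt m)=c_le^{-\mathrm i\nu x_l}$. So for any real $\nu$ and any coefficients $c_l$,
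$$\max_{0\le n<m}|g(\nu+n/\sqrt m)|\ge(\theta/18)^{m-1}\max_l|c_l|. \tag{10}$$

By Eq. 1, $F(y)=(-\mathrm i)^r\int e^{\mathrm i\omega y}gw\,d\omega$. For a compactly supported Lipschitz function $f$, Parseval's identity and Cauchy–Schwarz give
$$\Big|\int gwf\,d\omega\Big|\le\frac{\|\hat f\|_1}{2\pi}\sup|F|\le(\|f\|_2+\|f'\|_2)\sup|F|. \tag{11}$$

Let $R=\sqrt{m+r}$, and let $\chi$ be the symmetric triangular probability density on $[-1/\sqrt m,1/\sqrt m]$. For $\nu\in[2R,3R]$ take $f(\omega)=\chi(\omega-\nu)/w(\omega)$. Its support lies in $[R,4R]$. There $w\ge e^{-8R^2}/\sqrt{2\pi}$, because $R^r\ge\sqrt{r!}$, and $|w'/w|\le5R$. Hence $\|f\|_2+\|f'\|_2\le e^{CR^2}$, and Eq. 11 becomes
$$\Big|\sum_lc_l\hat\chi(x_l)e^{-\mathrm i\nu x_l}\Big|\le e^{CR^2}\sup|F|\qquad(2R\le\nu\le3R).$$
Since $0\le x_l\le\sqrt m$, we have $\hat\chi(x_l)\ge\cos1>1/2$. Applying Eq. 10 to the coefficients $c_l\hat\chi(x_l)$, with $\nu=2R$, proves the lemma. □

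## 10. APPENDIX 2 : THE DETERMINANT ON A CANTOR SET

We prove Lemma 5.1. List the points $x_l$ of $\theta RE$ and $y_i$ of $RE$ in increasing order. We have
$$k(t+y-x)=\frac{H_r(t+y-x)}{\sqrt{r!}}\;e^{-(t+y)^2/2}\;e^{tx-x^2/2}\;e^{xy}.$$
Taking out the row and column factors gives, for $|t|\le R$,
$$|\det A_t|\ge e^{-4mR^2}(r!)^{-m/2}|P(t)|,\qquad P(t)=\det\big[H_r(t+y_i-x_l)e^{x_ly_i}\big].$$
The polynomial $P$ has degree at most $rm$, and its coefficient of $t^{rm}$ is $D=\det[e^{x_ly_i}]$.

To bound $D$, expand $e^{xy}$ in its power series and apply the Cauchy–Binet formula. Generalized Vandermonde determinants at increasing nonnegative nodes are nonnegative. Keeping only the exponents $0,\dots,m-1$ therefore gives
$$D\ge\frac{(\theta R^2)^{m(m-1)/2}}{\prod_{i<m}i!}\prod_{z\in E}\ \prod_{z'\in E\setminus\{z\}}|z-z'| .$$
For each $z\in E$, exactly $2^{n-i}$ points first differ from $z$ in digit $i$, and they lie at distance at least $\frac23\,4^{-i}$. Since $\sum_{i=1}^ni2^{n-i}\le2(m-1)$, each inner product is at least $24^{-(m-1)}$. Also $\prod_{i<m}i!\le m^{m(m-1)/2}\le R^{m(m-1)}$. Thus $D\ge(\theta/576)^{m^2/2}$.

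Pólya's inequality [Aigner and Ziegler 2018] states that a monic polynomial of degree $d\ge1$ has modulus at most $2\delta^d$ on a subset of $\mathbf R$ of measure at most $4\delta$. So any set of measure at least $R/2$ contains a point $t$ with $|P(t)|\ge D(R/8)^{rm}$. This also holds for $r=0$, when $P=D$. Since $R^r\ge\sqrt{r!}$,
$$|\det A_t|\ge e^{-4m(m+r)}\,8^{-rm}D\ge(\theta/576)^{m^2/2}e^{-4m^2-7mr}.\qquad\square$$
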